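# A SIMPLE PROOF OF NAPOV'S EIGENVALUE BOUNDS FOR INCOMPLETE CHOLESKY FACTORIZATION WITH ORTHOGONAL DROPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simple proof of the main theorem in Napov's analysis of incomplete Cholesky factorization of symmetric positive definite matrices with orthogonal dropping. The theorem bounds the effect of one approximation on the extreme eigenvalues of the preconditioned matrix, provided that the later approximations leave the rows available at that step unchanged. By completing one square, we show that a number lies outside the spectral interval exactly when it satisfies a quadratic matrix inequality. This criterion gives the bounds at both ends of the spectrum, the case of equality, and the absence of breakdown. It also gives a short proof that the bounds are sharp for block-diagonal preconditioners.

**Key words.** incomplete Cholesky, orthogonal dropping, eigenvalue bounds, Schur complement, preconditioner

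**AMS subject classifications.** 65F08, 65F35, 15A42

## 1. Introduction

We are concerned with preconditioners for a symmetric positive definite (SPD) linear system

$$Au=b \tag{1.1}$$

that are obtained by approximating off-diagonal blocks of the Cholesky factor while it is being computed. The dropping is called orthogonal if the discarded part of a block is orthogonal to the retained part. Gu, Li, and Vassilevski [3] and Xia and Gu [9] used this property to construct rank-structured factorizations that cannot break down.

Napov [6] placed such methods in a common framework. His main theorem [6, Theorem 3.3] estimates how far one approximation can move the extreme eigenvalues of the preconditioned matrix, and his condition number bounds follow by applying it repeatedly. He later extended the most accurate of these bounds to a sparse preconditioner [7]. We have not seen the full text of [7], and the only proof of the theorem known to us is the one in [6].

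That proof first establishes positive definiteness with the help of Schur complement lemmas. It then transforms three matrices by a congruence and identifies an extreme eigenvalue with that of a pair of Schur complements, using the fact that these have a common leading block. Next, a Rayleigh quotient in two vectors is bounded by the Cauchy–Schwarz inequality and reduced to a scalar maximization. The smallest eigenvalue needs a parallel argument, which is left to the reader, and the remaining assertions are checked separately.

In this paper we replace these steps with one equivalence. Let $E$ be the dropped block, and let $\widetilde S$ and $S$ be the Schur complements just after the dropping and in the preconditioner, respectively. We show that $\mu$ lies outside the spectral interval in question if and only if

$$(1-\mu)(\widetilde S-\mu S)-E^TE \quad\text{is positive definite.} \tag{1.2}$$

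For $\mu=0$ this is the argument against breakdown of [3, 9]; the other values of $\mu$ give the eigenvalue bounds. The factor $1-\mu$ absorbs the change of sign between the two ends of the spectrum, so that both are treated at once. We need neither an optimization over vectors nor the eigenvalues or the leading blocks of the Schur complements.

Eliminating a block from a shifted matrix is a classical device. It underlies the quadratic perturbation bounds of Mathias [5] and of Li and Li [4], and the bound in [4] is the root of an equation of the same type as (3.11) below. It is also common in the study of block-diagonal preconditioners; see, e.g., [8]. Related estimates for $2\times2$ block-diagonal preconditioners with inexact blocks go back to Axelsson and Gustafsson [2]; see also [1, Chapter 9]. The framework and the statements of Theorems 3.3 and 3.4 are Napov's. Our contribution is their derivation from (1.2), which uses no result from the works just cited.

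Section 2 recalls the algorithm. In section 3 we prove the criterion, the main theorem, and its sharpness. Section 4 contains concluding remarks.

**Notation.** $O$ is a zero matrix, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $M_{i:j,\,r:s}$ consists of block rows $i,\dots,j$ and block columns $r,\dots,s$ of $M$. For symmetric matrices, $M\succ N$ (respectively, $M\succeq N$) means that $M-N$ is positive definite (semidefinite). *Definite* means positive definite or negative definite.

For $B$ symmetric and $C$ SPD, the *spectral interval* of $C^{-1}B$ is $[\lambda_{\min}(C^{-1}B),\lambda_{\max}(C^{-1}B)]$. The matrix $B-\mu C$ is definite exactly when $\mu$ lies outside this interval. It is positive semidefinite at the left endpoint and negative semidefinite at the right one.

## 2. Factorization algorithm

**2.1. General setting.** Let $A=(A_{i,j})$ be SPD and partitioned into $n\times n$ blocks, with square diagonal blocks. Fix indices $0=i_0<i_1\le\dots\le i_\ell=n-1$ that increase by at most one at a time. Once the first $i-1$ block rows of the upper triangular factor $R$ are available, block row $i$ is computed from

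$$R_{i,i}^TR_{i,j}=A_{i,j}-\sum_{m<i}R_{m,i}^TR_{m,j},\qquad j=i,\dots,n. \tag{2.1}$$

For $j=i$ this is a Cholesky factorization. It gives a nonsingular $R_{i,i}$ if the right-hand side is SPD, and otherwise it *breaks down*.

**Algorithm 2.1** (incomplete Cholesky factorization [6]).

1. For $k=1,\dots,\ell$, perform step $k$:
   - (a) if $i_k>i_{k-1}$, compute block row $i_k$ by (2.1);
   - (b) replace $R_{12}^{(k)}:=R_{1:i_k,\,i_k+1:n}$ with an approximation $\widetilde R_{12}^{(k)}$.
2. Compute $R_{n,n}$ by (2.1).

We assume throughout that the dropping is orthogonal:

$$\widetilde R_{12}^{(k)\,T}\bigl(R_{12}^{(k)}-\widetilde R_{12}^{(k)}\bigr)=O,\qquad k=1,\dots,\ell. \tag{2.2}$$

**2.2. Relation to existing methods.** Condition (2.2) holds for truncated singular value and QR decompositions. It also holds for $\widetilde R_{12}^{(k)}=O$, which produces the block-diagonal preconditioner.

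The main theorem involves a number $p$ of steps after step $k$ during which the first $i_k$ block rows stay unchanged. The value $p=0$ is always admissible; this covers the method of [3], in which every step may change all the available rows. In the *one-level* case, where $i_k=k$ and each step changes only the newest block row, one may take $p=\ell-k$.

## 3. Analysis

**3.1. Preliminaries.** Suppose that at some moment the available block rows of $R$ are $(X\;\;Y)$, with $X=R_{1:i,\,1:i}$. We attach to them the matrix

$$\begin{pmatrix}X^TX&X^TY\\ Y^TX&A_{i+1:n,\,i+1:n}\end{pmatrix}. \tag{3.1}$$

It equals $A$ at the start and $R^TR$ at the end, and (2.1) says that computing a new row does not alter it. Let $B_0=A$, and let $B_k$ be the value of (3.1) after step $k$. Thus $B_k$ is, as in [6], the preconditioner that results if all approximations after the $k$th are omitted.

Suppose that step $k$ has been completed. Omitting the superscript $(k)$, we write

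$$R_{11}=R_{1:i_k,\,1:i_k},\qquad E=R_{12}-\widetilde R_{12},\qquad \widetilde S=A_{i_k+1:n,\,i_k+1:n}-\widetilde R_{12}^T\widetilde R_{12}.$$

Let $U=(R_{11}\;\;\widetilde R_{12})$ and $D=(O\;\;E)$ be the retained and the dropped parts of the available rows. The matrices $B_k$ and $B_{k-1}$ are given by (3.1) with $X=R_{11}$ and with $Y=\widetilde R_{12}$ and $Y=R_{12}$, respectively. Since $\widetilde R_{12}^TE=O$, it follows that

$$B_k=U^TU+\operatorname{diag}(O,\widetilde S), \tag{3.2}$$

$$B_{k-1}=B_k+U^TD+D^TU. \tag{3.3}$$

We use one elementary fact. If $X$ is square and nonsingular and $Z$ is symmetric, then

$$(X\;\;Y)^T(X\;\;Y)+\operatorname{diag}(O,Z)\succ O\iff Z\succ O. \tag{3.4}$$

Indeed, the quadratic form on the left is $\|Xv_1+Yv_2\|^2+v_2^TZv_2$, and for each $v_2$ exactly one $v_1$ makes the first term vanish.

The following lemma is the criterion announced in the introduction. It compares $B_k$ and $B_{k-1}$ with any symmetric matrix that differs from $B_k$ only in the trailing block.

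**Lemma 3.1.** *Suppose that step $k$ has been completed and satisfies (2.2). For a symmetric $S$ and a real $\mu$, set*

$$C=U^TU+\operatorname{diag}(O,S),\qquad Q(\mu)=(1-\mu)(\widetilde S-\mu S). \tag{3.5}$$

*Then*

(a) *$B_k-\mu C$ is definite if and only if $Q(\mu)\succ O$;*

(b) *$B_{k-1}-\mu C$ is definite if and only if $Q(\mu)\succ E^TE$.*

*Proof.* Put $t=1-\mu$. Both shifted matrices have the leading block $tR_{11}^TR_{11}$. If $t=0$, all four conditions fail. If $t\neq0$, either matrix is definite if and only if its product with $t$ is SPD. By (3.2),

$$t(B_k-\mu C)=(tU)^T(tU)+\operatorname{diag}\bigl(O,\,Q(\mu)\bigr).$$

Adding $t(U^TD+D^TU)$, using (3.3), and completing the square, we obtain

$$t(B_{k-1}-\mu C)=(tU+D)^T(tU+D)+\operatorname{diag}\bigl(O,\,Q(\mu)-E^TE\bigr). \tag{3.6}$$

Both assertions now follow from (3.4) with $X=tR_{11}$. ∎

The case $\mu=0$ recovers the known fact [3, 6, 9] that the factorization is well defined.

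**Corollary 3.2.** *If $A$ is SPD and (2.2) holds, then Algorithm 2.1 does not break down, every $B_k$ is SPD, and $\widetilde S\succ E^TE$ at every step.*

*Proof.* As long as (3.1) is SPD, so is $A_{i+1:n,\,i+1:n}-Y^TY$ by (3.4). The leading block of the latter is the next matrix to be factorized, so no breakdown occurs. If $B_{k-1}$ is SPD, then Lemma 3.1(b) with $\mu=0$ gives $\widetilde S\succ E^TE\succeq O$, and Lemma 3.1(a) shows that $B_k$ is SPD. The result follows by induction from $B_0=A$. ∎

**3.2. Main theorem.** We can now prove [6, Theorem 3.3]. In the definition of $g$ we write a supremum in place of a maximum, which matters only when $\gamma=0$.

**Theorem 3.3** (main theorem). *Let Algorithm 2.1 be applied to an SPD matrix $A$, with approximations satisfying (2.2). Let $k\ge1$ and $p\ge0$ satisfy $k+p\le\ell$, and assume that steps $k+1,\dots,k+p$ do not modify the first $i_k$ block rows of the factor. Set $\lambda_{\max}^{(j,k+p)}=\lambda_{\max}(B_{k+p}^{-1}B_j)$, and define $\lambda_{\min}^{(j,k+p)}$ likewise. Then*

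$$\lambda_{\max}^{(k,k+p)}\le\lambda_{\max}^{(k-1,k+p)}\le\lambda_{\max}^{(k,k+p)}+g\bigl(\lambda_{\max}^{(k,k+p)},\gamma_k\bigr), \tag{3.7}$$

$$\lambda_{\min}^{(k,k+p)}\ge\lambda_{\min}^{(k-1,k+p)}\ge\lambda_{\min}^{(k,k+p)}-g\bigl(\lambda_{\min}^{(k,k+p)},\gamma_k\bigr), \tag{3.8}$$

*where, with $E$ and $\widetilde S$ taken at step $k$,*

$$\gamma_k=\bigl\|E\widetilde S^{-1/2}\bigr\|<1 \tag{3.9}$$

*and*

$$g(\lambda,\gamma)=\sup_{\beta>0}\frac{2\gamma\beta-|\lambda-1|\beta^2}{\beta^2+\lambda^{-1}}. \tag{3.10}$$

*For $p=0$, the right inequalities in (3.7) and (3.8) are equalities.*

*Proof.* We first restate the two definitions. The quotient in (3.10) tends to $0$ as $\beta\to0$, so $g\ge0$. A number $x\ge0$ bounds this quotient if and only if $(x+|\lambda-1|)\beta^2-2\gamma\beta+x/\lambda\ge0$ for all $\beta>0$, that is, if and only if $x(x+|\lambda-1|)\ge\gamma^2\lambda$. Hence $g$ is the nonnegative root of

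$$g\,(g+|\lambda-1|)=\gamma^2\lambda. \tag{3.11}$$

The definition of $\gamma_k$ means that, for real $c$,

$$c\,\widetilde S\succ E^TE\iff c>\gamma_k^2. \tag{3.12}$$

In particular, $\gamma_k<1$ by Corollary 3.2.

After step $k+p$ the first $i_k$ block rows are still $U$, and the other rows vanish in the first $i_k$ block columns. Hence $C=B_{k+p}$ has the form (3.5). Let $\Lambda_j\subset(0,\infty)$ be the spectral interval of $C^{-1}B_j$. Lemma 3.1 then reads

$$\mu\notin\Lambda_k\iff Q(\mu)\succ O,\qquad\quad \mu\notin\Lambda_{k-1}\iff Q(\mu)\succ E^TE. \tag{3.13}$$

*Left inequalities.* Since $Q(1)=O$ and $E^TE\succeq O$, (3.13) gives $1\in\Lambda_k\subseteq\Lambda_{k-1}$.

*Right inequalities.* Let $\lambda$ and $\mu$ be the endpoints of $\Lambda_k$ and $\Lambda_{k-1}$, respectively, on the same side. Then $\lambda$ lies between $1$ and $\mu$, and $(1-\mu)(B_k-\lambda C)\succeq O$. Restricting this form to the vectors with $Uv=0$, whose second component is arbitrary, gives $(1-\mu)(\widetilde S-\lambda S)\succeq O$. Therefore, with $c=(\mu-1)(\mu-\lambda)/\lambda$,

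$$Q(\mu)=c\,\widetilde S+\frac{\mu}{\lambda}(1-\mu)(\widetilde S-\lambda S)\succeq c\,\widetilde S.$$

Since $\mu\in\Lambda_{k-1}$, (3.12) and (3.13) force $c\le\gamma_k^2$. For $d=|\mu-\lambda|$ this says $d\,(d+|\lambda-1|)\le\gamma_k^2\lambda$, and so $d\le g(\lambda,\gamma_k)$ by (3.11).

*Equality.* If $p=0$, then $\Lambda_k=\{1\}$ and $Q(\mu)=(1-\mu)^2\widetilde S$. By (3.12) and (3.13), $\Lambda_{k-1}=[1-\gamma_k,\,1+\gamma_k]$, and by (3.11), $g(1,\gamma_k)=\gamma_k$. ∎

**3.3. Sharpness.** The proof of the main theorem is complete. Because (3.13) is an equivalence, it can also show that a bound is attained. We illustrate this with [6, Theorem 3.7], which is stated in [6] with a reference to a separate work for the proof. We make no claim of novelty for the example used below.

**Theorem 3.4.** *For any $\theta_1,\dots,\theta_\ell\in(0,1)$ there is a partitioned SPD matrix $A$ for which Algorithm 2.1, with $i_k=k$ and $\widetilde R_{12}^{(k)}=O$, satisfies the following for $k=1,\dots,\ell$:*

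(a) *$\gamma_k=\theta_k$;*

(b) *the right inequalities in (3.7) and (3.8), with $p=\ell-k$, are equalities.*

*Proof.* Define SPD matrices by the Kronecker products

$$A^{(\ell+1)}=(1),\qquad A^{(k)}=\begin{pmatrix}1&\theta_k\\ \theta_k&1\end{pmatrix}\otimes A^{(k+1)},$$

and take $A=A^{(1)}$, with $\ell+1$ diagonal blocks of orders $2^{\ell-1},\dots,2^0,1$. At step $k$ we have $\widetilde S=R_{k,k}^TR_{k,k}=A^{(k+1)}$, and the only nonzero block row of $E$ is $\theta_kR_{k,k}$. Thus $E^TE=\theta_k^2\widetilde S$, which proves (a).

For $k=\ell$, assertion (b) is the case $p=0$ of Theorem 3.3. Let $k<\ell$, take $C=B_\ell$, and let $\lambda$ be an endpoint of $\Lambda_k$. Then $\lambda\ne1$, because $\Lambda_k\supseteq\Lambda_{\ell-1}=[1-\theta_\ell,1+\theta_\ell]$. Choose $v\ne0$ with $B_kv=\lambda Cv$. The first block row of this equation is $(1-\lambda)R_{11}^TUv=0$. Hence $Uv=0$, so that $v_2\ne0$ and $\widetilde Sv_2=\lambda Sv_2$.

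Let $\mu=\lambda\pm g(\lambda,\gamma_k)$, with the sign of $\lambda-1$. By (3.11),

$$Q(\mu)v_2=\frac{(\mu-1)(\mu-\lambda)}{\lambda}\,\widetilde Sv_2=\gamma_k^2\widetilde Sv_2=E^TEv_2 .$$

Therefore $\mu\in\Lambda_{k-1}$ by (3.13), and the bound is attained. ∎

## 4. Concluding remarks

We have derived all the assertions of Napov's main theorem, under its original hypotheses, from the completed square (3.6). The condition number estimates that [6] deduces from the theorem are therefore unchanged. To evaluate them one may use the solution of (3.11),

$$g(\lambda,\gamma)=\tfrac12\Bigl(\sqrt{(\lambda-1)^2+4\gamma^2\lambda}-|\lambda-1|\Bigr).$$

The proof uses nothing about the steps after the $k$th, except that $B_{k+p}$ is SPD and has the form (3.5). Inequalities (3.7) and (3.8) thus remain valid when $B_{k+p}$ is replaced with $U^TU+\operatorname{diag}(O,S)$ for any SPD approximation $S$ of the Schur complement $\widetilde S$.
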